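\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\DeclareMathOperator{\row}{row}

\begin{document}

\begin{frontmatter}

\title{An eigenvector proof of the Kronecker-weighted lower bounds on the
$1$-radius of switched linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ogura, Preciado, and Jungers showed that the $1$-radius of a finite family of
matrices is at least the spectral radius of any Kronecker-weighted average of
the family, provided that the weights have joint spectral radius one. This note
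gives a shorter proof: an eigenvector of the average is written as a matrix,
and the equation it satisfies is substituted into itself. Neither Gelfand's
formula nor the product and norm rules for Kronecker products are needed. The
same argument proves their bound for switching driven by a finite
time-homogeneous Markov chain, with no reduction to independent switching. We
also correct their assertion that the accompanying upper bounds decrease.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $\mathcal M=\{A_1,\dotsc,A_N\}$ be an indexed family of real $n\times n$
matrices, and let $\norm{\cdot}$ be the spectral norm. For $p\geq 1$, the
\emph{$p$-radius} of $\mathcal M$ is the growth rate
\begin{equation*}
\rho_p(\mathcal M)=\lim_{k\to\infty}
\Bigl(\frac{1}{N^k}\sum_{i_1,\dotsc,i_k=1}^N
\norm{A_{i_k}\dotsm A_{i_1}}^p\Bigr)^{1/(pk)}.
\end{equation*}
It goes back to the work of Jia~\cite{Jia1995} and Wang~\cite{Wang1996} on
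subdivision schemes and dilation equations. It also governs the mean stability
of randomly switched linear systems~\cite{Ogura2013} and the uniqueness of
equilibria in economic models with regime switching~\cite{Barthelemy2019}.

Since the $p$-radius is hard to compute in general~\cite{Jungers2011}, one
looks for lower bounds that certify instability. Ogura, Preciado, and
Jungers~\cite{OPJ} found such bounds by attaching a matrix weight to each $A_i$
through a Kronecker product, thereby extending the bounds
in~\cite{Zhou1998,Barthelemy2019}. Their main theorem~\cite[Theorem~3]{OPJ}
concerns $p=1$. Its proof combines Gelfand's formula with the rules for
multiplying Kronecker products and for computing their norms. Their Markovian
version~\cite[Theorem~14]{OPJ} takes considerably more work. The system is
lifted, in the manner of~\cite{Kozyakin2014}, to a larger one with independent
switching, and the radii of the two systems are identified by comparing their
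stability. A later continuous-time analogue~\cite{Mei2018} also relies on the
two Kronecker rules and on an enlarged state.

In this note we prove both bounds of~\cite{OPJ} from a single eigenvector. Once
the eigenvector is written as a matrix $V$, the weights multiply $V$ on the
left and the system matrices multiply it on the right, so that only ordinary
matrix products remain. For independent switching, where the original proof is
already short, this removes the three tools named above. For Markovian
switching, it removes the entire reduction as well.

The device itself is not new. P\'erez-Garc\'ia
et~al.~\cite[Lemma~1]{PerezGarcia2008} bound the spectral radius of a
phase-weighted quantum channel by applying the Cauchy--Schwarz inequality to
such a matrix eigenvalue equation. The Markovian equations below have the shape
of the coupled Lyapunov equations for jump systems~\cite{Costa2005}, and
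similar equations with scalar weights are used in~\cite{Farmer2007} to
construct multiple equilibria. Our contribution is the observation that this
device alone yields the bounds of~\cite{OPJ}.

Section~\ref{sec:iid} treats independent switching and
Section~\ref{sec:markov} treats Markovian switching. We write $\rho(\cdot)$ for
the spectral radius and $\top$ for transposition without conjugation. The
spectral norm of complex matrices is submultiplicative and is unchanged by
transposition. For $V\in\mathbb C^{m\times n}$, let $\row(V)$ be the row vector
that lists the rows of $V$ in order. Our proofs use just one fact about
Kronecker products (see, e.g., \cite{Brewer1978}): if $W$ is $m\times m$ and
$A$ is $n\times n$, then
\begin{equation}\label{eq:row}
\row(V)\,(W\otimes A)=\row(W^\top VA).
\end{equation}
Indeed, by the definition of $\otimes$, the entry indexed by $(c,d)$ is
$\sum_{a,b}V_{ab}W_{ac}A_{bd}$ on both sides.

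\section{Weighted lower bounds}\label{sec:iid}

The weights are measured by their joint spectral radius. For a finite family
$\mathcal W$ of $m\times m$ matrices, let $w_k$ be the largest norm of a
product of $k$ members of $\mathcal W$, repetitions allowed. The joint spectral
radius is $\rho_\infty(\mathcal W)=\limsup_{k\to\infty}w_k^{1/k}$.

\begin{theorem}[{\cite[Theorem~3 and Remarks~4, 10]{OPJ}}]\label{thm:main}
Let $\mathcal W=\{W_1,\dotsc,W_N\}$ consist of real or complex $m\times m$
matrices, and put $S=N^{-1}\sum_{i=1}^N W_i\otimes A_i$. Then
\begin{equation*}
\rho(S)\leq\rho_\infty(\mathcal W)\,\rho_1(\mathcal M).
\end{equation*}
In particular, $\rho(S)\leq\rho_1(\mathcal M)$ whenever
$\rho_\infty(\mathcal W)\leq 1$.
\end{theorem}

\begin{proof}
Let $\lambda$ be any eigenvalue of $S$, and choose a left eigenvector $\row(V)$
with $\norm V=1$. By~\eqref{eq:row}, we have
$\lambda V=N^{-1}\sum_i W_i^\top VA_i$. Substituting this equation into itself
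repeatedly gives
\begin{equation*}
\lambda^kV=\frac{1}{N^k}\sum_{i_1,\dotsc,i_k}
(W_{i_k}\dotsm W_{i_1})^\top\,V\,(A_{i_k}\dotsm A_{i_1}).
\end{equation*}
Hence
$\abs\lambda^k\leq w_k\,N^{-k}\sum_{i_1,\dotsc,i_k}\norm{A_{i_k}\dotsm A_{i_1}}$.
Take $k$th roots and let $k\to\infty$.
\end{proof}

\begin{remark}
This proof shares with that of~\cite{OPJ} the triangle inequality over the
products of length $k$, by which both radii are defined. The difference lies in
the space where it is applied. There, one expands the $mn\times mn$ matrix
$S^k$, factors the norm of each term, and relates $\norm{S^k}$ to $\rho(S)$ by
Gelfand's formula (whose elementary half would suffice). Here, $\lambda^k$
already stands on the left, and each term on the right is a product of three
matrices, so submultiplicativity finishes the estimate.
\end{remark}

The consequences drawn in~\cite{OPJ} follow in the same way as there. Scalar
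weights in $[-1,1]$ give the bound of Barth\'elemy and Marx, and the weights
$W_i=A_i$ give the bound of Zhou. For a positive integer $p$, one applies the
theorem to the Kronecker powers $A_1^{\otimes p},\dotsc,A_N^{\otimes p}$, whose
$1$-radius equals $\rho_p(\mathcal M)^p$~\cite{Jungers2011}.

The equation for $V$ also explains the cases of equality exhibited
in~\cite{OPJ}.

\begin{example}
Suppose that $A_i=c_iU_i$ with $c_i\geq 0$ and $U_i$ orthogonal, as
in~\cite[Examples~6 and~7]{OPJ}. Then
$\norm{A_{i_k}\dotsm A_{i_1}}=c_{i_k}\dotsm c_{i_1}$, so
$\rho_1(\mathcal M)=N^{-1}\sum_ic_i$. The weights $W_i=U_i$ have joint spectral
radius one, and $V=I$ solves $\lambda V=N^{-1}\sum_iW_i^\top VA_i$ with
$\lambda=N^{-1}\sum_ic_i$. Therefore $\rho(S)=\rho_1(\mathcal M)$.
\end{example}

\section{The Markovian case}\label{sec:markov}

Now let the switching signal $\sigma(1),\sigma(2),\dotsc$ be a time-homogeneous
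Markov chain on $\{1,\dotsc,N\}$ with an arbitrary transition matrix
$Q=[q_{ij}]$. We write $E_\mu$ for the expectation when $\sigma(1)$ has
distribution $\mu$, and $E_i$ for the expectation when $\sigma(1)=i$.

\begin{definition}[{\cite[Definition~11]{OPJ}}]
Put $X(k)=A_{\sigma(k)}\dotsm A_{\sigma(1)}$. For $p\geq1$, the \emph{Markovian
$p$-radius} is
\begin{equation*}
\rho_p(\mathcal M,Q)=\sup_\mu\,\limsup_{k\to\infty}
E_\mu\bigl[\norm{X(k)}^p\bigr]^{1/(pk)}.
\end{equation*}
\end{definition}

The next theorem bounds this quantity from above and from below.

\begin{theorem}[{cf.~\cite[Theorem~14]{OPJ}}]\label{thm:markov}
\leavevmode
\begin{enumerate}
\item For $p\geq 1$, the numbers
\begin{equation*}
h_k=\Bigl(\sum_{i_1,\dotsc,i_k=1}^N q_{i_1i_2}\dotsm q_{i_{k-1}i_k}
\norm{A_{i_k}\dotsm A_{i_1}}^p\Bigr)^{1/(pk)}
\end{equation*}
satisfy $\rho_p(\mathcal M,Q)=\lim_k h_k=\inf_k h_k$, and $h_{kl}\leq h_k$ for
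all positive integers $k$ and $l$.

\item Let $\mathcal W=\{W_{ij}\}_{1\leq i,j\leq N}$ consist of real or complex
$m\times m$ matrices. Let $\mathcal A$ be the block matrix having
$q_{ij}W_{ij}\otimes A_i$ in block row $j$ and block column $i$. Then
\begin{equation*}
\rho(\mathcal A)\leq\rho_\infty(\mathcal W)\,\rho_1(\mathcal M,Q).
\end{equation*}
In particular, $\rho(\mathcal A)\leq\rho_1(\mathcal M,Q)$ whenever
$\rho_\infty(\mathcal W)\leq1$.
\end{enumerate}
\end{theorem}

This contains every assertion of~\cite[Theorem~14]{OPJ} except that the whole
sequence $h_k$ decreases. We have replaced that assertion by $h_{kl}\leq h_k$
because, as the following example shows, it is false. Each $h_k$ is
nevertheless a valid upper bound.

\begin{example}
Fix any $N$, $Q$, and $p\geq1$. Take $c>\sqrt N$ and
\begin{equation*}
A_1=\dotsb=A_N=A=\begin{bmatrix}0&c\\1/c&0\end{bmatrix}.
\end{equation*}
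Then $h_k=N^{1/(pk)}\norm{A^k}^{1/k}$. Since $A^2=I$ and $\norm A=c$, we get
$h_3=N^{1/(3p)}c^{1/3}>N^{1/(2p)}=h_2$.
\end{example}

We turn to the proof. The two assertions are independent of each other. The
first is the usual submultiplicativity argument, and the second repeats the
proof of Theorem~\ref{thm:main} with one matrix $V_i$ for each state.

\begin{proof}[Proof of Theorem~\ref{thm:markov}]
1. Put $s_k=h_k^{pk}=\sum_iE_i[\norm{X(k)}^p]$. Cutting each product of length
$k+l$ after $k$ steps and using $q_{i_ki_{k+1}}\leq1$, we obtain
$s_{k+l}\leq s_ks_l$. Thus $h_{kl}\leq h_k$. Fekete's lemma states that
$s_k^{1/k}$ converges to its infimum for every nonnegative sequence with
$s_{k+l}\leq s_ks_l$, so $h_k\to h:=\inf_kh_k$. Since
$E_\mu[\norm{X(k)}^p]\leq s_k$ for all $\mu$, we have
$\rho_p(\mathcal M,Q)\leq h$. Conversely, if $\gamma>\rho_p(\mathcal M,Q)$,
then $s_k\leq N\gamma^{pk}$ for all large $k$, and so $h\leq\gamma$.

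2. Let $\lambda$ be any eigenvalue of $\mathcal A$, and choose a left
eigenvector $[\,\row(V_1)\ \dotsb\ \row(V_N)\,]$ with $\max_j\norm{V_j}=1$.
By~\eqref{eq:row}, block column $i$ of the eigenvalue equation reads
\begin{equation*}
\lambda V_i=\sum_{j=1}^Nq_{ij}\,W_{ij}^\top V_jA_i .
\end{equation*}
Substitute these equations into one another repeatedly. The resulting
coefficients $q_{i_1i_2}\dotsm q_{i_ki_{k+1}}$ are the probabilities of the
paths starting at $i_1=i$, so
\begin{equation}\label{eq:path}
\lambda^kV_i=E_i\bigl[
(W_{\sigma(k)\sigma(k+1)}\dotsm W_{\sigma(1)\sigma(2)})^\top\,
V_{\sigma(k+1)}\,X(k)\bigr].
\end{equation}
For an index $i$ with $\norm{V_i}=1$, this gives
$\abs\lambda^k\leq w_k\,E_i[\norm{X(k)}]$. Take $k$th roots and pass to the
upper limit as $k\to\infty$.
\end{proof}

\begin{remark}
Only paths of positive probability contribute to~\eqref{eq:path}. The second
assertion therefore remains true if the maximum defining $w_k$ is restricted to
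the products of weights along such paths.
\end{remark}

\section{Conclusion}

The Kronecker-weighted lower bound on the $1$-radius follows from writing a
left eigenvector as a matrix, iterating its equation, and taking norms. With
one such matrix for each state, the same three steps prove the bound for a
finite Markov chain. No lifted system or stability criterion is required.

\end{document}
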